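\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\title{Wasserstein GANs with Gradient Penalty Approach\\ the Wasserstein 1 Distance at a Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milne and Nachman proved that, for distributions with bounded densities, the critic problem of Wasserstein GANs with one-sided Gradient Penalty (WGAN-GP) computes a congested transport cost. They showed that this cost exceeds the Wasserstein 1 distance by at least a multiple of $\lambda^{-1}$, where $\lambda$ is the penalty parameter, and left open whether the excess tends to zero. We prove that it does, and we determine the rate. Over all pairs of probability measures in the unit ball of $\RR^d$, the largest excess is of order $\lambda^{-1}$ for $d=1$, $\lambda^{-2/3}$ for $d=2$, and $\lambda^{-1/(d-1)}$ for $d\geq3$. The upper and lower bounds agree up to a factor that is independent of $d$ and of $\lambda\geq1$. For $d\geq 3$ the worst order is already reached by two large independent samples from the same uniform distribution. We also characterize the pairs for which the rate is $\lambda^{-1}$ and identify the coefficient. Along the way we extend the congested transport formula, the existence of optimal critics, and their relation to the optimal flow to arbitrary compactly supported measures, and we show that the two-sided penalty always has the same optimal value as the one-sided penalty.
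\end{abstract}

\section{Introduction}\label{sec:intro}
A Wasserstein GAN \cite{ACB} compares a generated distribution $\mu$ with a data distribution $\nu$ through the Kantorovich--Rubinstein formula
\begin{equation}\label{eq:KR}
W_1(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu)\ \Big|\ u\in C^1(\RR^d),\ |\nabla u|\leq1\Big\}.
\end{equation}
The constraint on the critic $u$ is hard to impose on a neural network. WGAN-GP \cite{GAADC} drops it and instead subtracts one of the penalties
\[
\frac\lambda2\int(|\nabla u|-1)^2\,d\sigma\quad\text{(two-sided)},\qquad
\frac\lambda2\int(|\nabla u|-1)_+^2\,d\sigma\quad\text{(one-sided)}.
\]
Here $\sigma$ is the law of a uniform point on the segment between independent samples from $\mu$ and $\nu$. Experiments indicate that the resulting value can be far from $W_1(\mu,\nu)$ \cite{MMG,SEKS}.

Milne and Nachman \cite{MN} identified this value for the one-sided penalty, when $\mu$ and $\nu$ have bounded densities, as the cost of a congested transport problem. They deduced that it is at least $W_1+CW_1^2/\lambda$. Their paper leaves three questions open. First, does the value converge to $W_1$ as $\lambda\to\infty$, and how fast? This is not evident, because $\sigma$ comes from the independent coupling and may give very little weight to the segments that an optimal coupling uses. Second, what happens for singular measures, such as finite data sets or the outputs of a generator with a low dimensional latent space? Third, what does the two-sided penalty compute?

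We answer all three questions. Our contributions are the following.
\begin{enumerate}[i.]
\item We prove convergence to $W_1$ for all compactly supported $\mu$ and $\nu$, and we find the worst-case error up to an absolute constant. In the unit ball, for $d\geq3$ and $\lambda\geq1$, it lies between $\frac1{15}\lambda^{-1/(d-1)}$ and $33\lambda^{-1/(d-1)}$. No better rate holds even if the constant may depend on $\mu$ and $\nu$.
\item We give a necessary and sufficient condition for the error to be $O(\lambda^{-1})$, with the exact coefficient. The condition holds under the hypotheses of \cite[Theorem B]{MN}. It can fail for uniform distributions on two convex bodies.
\item We remove the hypotheses on $\mu$ and $\nu$ from the duality, existence and extremality statements of \cite{MN}.
\item We show that the two penalties have the same optimal value, and that their approximate maximizers determine the same flow.
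\end{enumerate}

Section~\ref{sec:background} recalls what we need from congested transport. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:related} compares them with earlier work. Section~\ref{sec:proofs} lays out the steps of the proofs, all of which are given in full in Appendix~\ref{sec:appendix}. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Background on congested transport}\label{sec:background}
Throughout, $\Omega\subset\RR^d$ is a compact convex set with non-empty interior and diameter $D$. The set $\cP(\Omega)$ of Borel probability measures on $\Omega$ carries the weak topology, which is compact and is metrized by $W_1$. Recall that $W_1(\mu,\nu)$ is also the minimum of $\int|x-y|\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$.

Following \cite{CJS}, a \emph{traffic plan} from $\mu$ to $\nu$ is a probability measure $Q$ on absolutely continuous curves $\omega:[0,1]\to\Omega$ under which $\omega(0)\sim\mu$ and $\omega(1)\sim\nu$. We write $Q\in\cQ(\mu,\nu)$. Its \emph{traffic intensity} $i_Q$ and \emph{traffic flow} $\ww_Q$ are the measures given, for continuous test functions, by
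\[
\int\phi\,di_Q=\int\!\!\int_0^1\phi(\omega(t))|\omega'(t)|\,dt\,dQ,\qquad
\int\zeta\cdot d\ww_Q=\int\!\!\int_0^1\zeta(\omega(t))\cdot\omega'(t)\,dt\,dQ.
\]
A congested transport problem minimizes a superlinear functional of $i_Q$, so that it pays to spread the curves out.

For a finite vector measure $\ww$ on $\Omega$, the equation $\nabla\cdot\ww=\mu-\nu$ will mean that $-\int\nabla\phi\cdot d\ww=\int\phi\,d(\mu-\nu)$ for every $\phi\in C^1(\RR^d)$. We use the following known facts.
\begin{enumerate}
\item[(F1)] If $Q\in\cQ(\mu,\nu)$ and $i_Q$ is finite, then $|\ww_Q|\leq i_Q$ and $\nabla\cdot\ww_Q=\mu-\nu$. Conversely, if $\nabla\cdot\ww=\mu-\nu$, then some $Q\in\cQ(\mu,\nu)$ satisfies $i_Q\leq|\ww|$ \cite[Section 4.2.3 and Theorem 4.10]{San}.
\item[(F2)] The minimum of $|\ww|(\Omega)$ subject to $\nabla\cdot\ww=\mu-\nu$ is $W_1(\mu,\nu)$. If $\mu$ has a density, the minimizer is unique, and its total variation measure is called the \emph{transport density} \cite[Section 4.2]{San}.
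\item[(F3)] Suppose that $\mu$ and $\nu$ have densities bounded by $M$, and that $\gamma$ is an optimal coupling for the cost $|x-y|^p$ with $p>1$. Then for each $t\in[0,1]$ the law of $(1-t)x+ty$ under $\gamma$ has a density bounded by $M$. This is the limit $m\to\infty$ of the displacement convexity of $f\mapsto\int f^m$; see \cite{McC} and \cite[Proposition 9.3.9]{AGS}.
\end{enumerate}

\section{Main results}\label{sec:main}
\subsection{Definition of the optimization problems}
Let $\mu,\nu\in\cP(\Omega)$ and $\lambda>0$. Take $X\sim\mu$, $Y\sim\nu$ and $T\sim U[0,1]$ independent, and let $\sigma$ be the law of $Z=(1-T)X+TY$. We write $\norm\cdot_\sigma$ for the norm of $L^2(\sigma)$, and set
\[
S(\xi)=(|\xi|-1)_+\frac{\xi}{|\xi|},\qquad S(0)=0.
\]
The one-sided and two-sided critic problems are
\begin{align}
&\sup\Big\{\int u\,d(\mu-\nu)-\frac\lambda2\int(|\nabla u|-1)_+^2\,d\sigma\ \Big|\ u\in C^1(\RR^d)\Big\},\tag{$GP_\lambda$}\label{GP}\\
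&\sup\Big\{\int u\,d(\mu-\nu)-\frac\lambda2\int(|\nabla u|-1)^2\,d\sigma\ \Big|\ u\in C^1(\RR^d)\Big\}.\tag{$GP^\pm_\lambda$}\label{GP2}
\end{align}
If $\mu$ and $\nu$ have bounded densities then so does $\sigma$ \cite[Section 5.1]{MN}. By density of smooth functions, $\sup\eqref{GP}$ is then the supremum over $H^1$ that is studied in \cite{MN}.

To obtain maximizers we complete the class of critics. Let $\cH$ be the closure of $\{(u,\nabla u)\mid u\in C^1(\RR^d)\}$ in $L^2(\mu+\nu+\sigma)\times L^2(\sigma;\RR^d)$, and consider
\begin{equation}
\sup_{(u,\xi)\in\cH}\Phi_\lambda(u,\xi),\qquad\Phi_\lambda(u,\xi):=\int u\,d(\mu-\nu)-\frac\lambda2\norm{S(\xi)}_\sigma^2.\tag{$\widetilde{GP}_\lambda$}\label{GPt}
\end{equation}
Maximizers are obtained in \cite[Theorem B]{MN} under the hypothesis
\begin{equation}
\mu=f\,dx,\quad\nu=g\,dx,\quad f,g\in L^\infty(\Omega),\quad\inf_\Omega f>0,\quad g=0\text{ near }\partial\Omega.\tag{H}\label{H}
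\end{equation}
In that case $\cH$ is the weighted Sobolev space $H^1(\Omega,\sigma)$ used there (Lemma~\ref{lem:closable}).

The congested transport problem is
\begin{equation}
\inf\Big\{\int\Big(\rho+\frac{\rho^2}{2\lambda}\Big)d\sigma\ \Big|\ Q\in\cQ(\mu,\nu),\ i_Q=\rho\sigma,\ \rho\in L^2(\sigma)\Big\}.\tag{$CP_\lambda$}\label{CP}
\end{equation}
For bounded densities its cost is $\int\big(i_Q+i_Q^2/(2\lambda\sigma)\big)dx$, as in \cite{MN}. Finally, we define the set of admissible fields and the \emph{bias} by
\[
\cA=\{v\in L^2(\sigma;\RR^d)\mid\nabla\cdot(v\sigma)=\mu-\nu\},\qquad
\Delta_\lambda(\mu,\nu)=\sup\eqref{GP}-W_1(\mu,\nu).
\]

\subsection{Statement of the main results}
The first theorem contains contributions iii and iv.

\begin{theorem}\label{thm:A}
For all $\mu,\nu\in\cP(\Omega)$ and $\lambda>0$ the following hold.
\begin{enumerate}
\item $\sup\eqref{GP}=\sup\eqref{GP2}=\max\eqref{GPt}=\min\eqref{CP}<\infty$.
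\item There is $v_\lambda\in\cA$ such that every solution $Q$ of \eqref{CP} has $\ww_Q=v_\lambda\sigma$ and $i_Q=|v_\lambda|\sigma$. Every solution $(u_0,\xi_0)$ of \eqref{GPt} satisfies, $\sigma$-almost everywhere,
\[
v_\lambda=-\lambda S(\xi_0),\qquad\text{and}\qquad\xi_0=-\Big(\frac1\lambda+\frac1{|v_\lambda|}\Big)v_\lambda\ \text{ on }\{v_\lambda\neq0\}.
\]
\item If $u\in C^1(\RR^d)$ comes within $\epsilon$ of the supremum in either \eqref{GP} or \eqref{GP2}, then
\[
\norm{v_\lambda+\lambda S(\nabla u)}_\sigma^2\leq2\lambda\epsilon.
\]
\end{enumerate}
\end{theorem}

Thus $\Delta_\lambda$ is the bias of both penalties, and it is also the extra cost caused by congestion. Our principal result determines its size. Put
\[
\alpha_1=1,\qquad\alpha_2=\frac23,\qquad\alpha_d=\frac1{d-1}\quad(d\geq3).
\]

\begin{theorem}\label{thm:B}
Let $\Omega$ be a closed ball of radius $R$ in $\RR^d$, and let $\lambda\geq R$.
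\begin{enumerate}
\item For all $\mu,\nu\in\cP(\Omega)$,
\[
\frac{W_1(\mu,\nu)^2}{2\lambda}\leq\Delta_\lambda(\mu,\nu)\leq33\,R\Big(\frac R\lambda\Big)^{\alpha_d}.
\]
\item The upper bound is sharp:
\[
\sup_{\mu,\nu\in\cP(\Omega)}\Delta_\lambda(\mu,\nu)\geq\frac1{15}\,R\Big(\frac R\lambda\Big)^{\alpha_d}.
\]
The supremum is unchanged if it is restricted to smooth densities satisfying \eqref{H}.
\item For every positive function $\tau$ with $\tau(\lambda)=o(\lambda^{-\alpha_d})$ as $\lambda\to\infty$, there is a fixed pair $\mu,\nu\in\cP(\Omega)$ with $\limsup_{\lambda\to\infty}\Delta_\lambda(\mu,\nu)/\tau(\lambda)=\infty$.
\item Let $d\geq3$, and let $\mu_n,\nu_n$ be the empirical measures of the first $n$ terms of two independent i.i.d.\ sequences of uniform points in $\Omega$. Almost surely $W_1(\mu_n,\nu_n)\to0$, while
\[
\liminf_{n\to\infty}\Delta_\lambda(\mu_n,\nu_n)\geq\frac12\,R\Big(\frac R\lambda\Big)^{\alpha_d}.
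\]
\end{enumerate}
\end{theorem}

The last theorem says when the lower bound of \cite{MN} has the correct order. This happens exactly when some optimal flow for $W_1$ has a square integrable density with respect to $\sigma$. With $\inf\emptyset=+\infty$, let
\[
\cA_0=\Big\{v\in\cA\ \Big|\ \int|v|\,d\sigma=W_1(\mu,\nu)\Big\},\qquad K(\mu,\nu)=\inf_{v\in\cA_0}\frac12\norm v_\sigma^2.
\]

\begin{theorem}\label{thm:C}
Let $\mu,\nu\in\cP(\Omega)$.
\begin{enumerate}
\item The function $\lambda\mapsto\lambda\Delta_\lambda(\mu,\nu)$ is non-decreasing and tends to $K(\mu,\nu)$ as $\lambda\to\infty$. If $K(\mu,\nu)<\infty$, then $v_\lambda$ converges in $L^2(\sigma;\RR^d)$ to the element of $\cA_0$ of least norm.
\item Under \eqref{H}, the transport density $i$ satisfies $i\leq C\sigma$ for some constant $C$, and
\[
\Delta_\lambda(\mu,\nu)=\frac1{2\lambda}\int_\Omega\frac{i(x)^2}{\sigma(x)}\,dx+o(\lambda^{-1}).
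\]
\item Let $d\geq3$, let $B'$ be the unit ball of $\RR^{d-1}$, and let $\mu$ and $\nu$ be uniform on $B'\times[1,2]$ and $B'\times[-2,-1]$. There is $c_d>0$ such that $\Delta_\lambda(\mu,\nu)\geq c_d\lambda^{-6/(d+4)}$ for all $\lambda\geq1$.
\end{enumerate}
\end{theorem}

\section{Related Work}\label{sec:related}
The closest work is \cite{MN}. For bounded densities and the one-sided penalty, it contains the equality $\sup\eqref{GP}=\min\eqref{CP}$, uniqueness of the flow, an unweighted form of statement 3 of Theorem~\ref{thm:A}, and the first inequality of Theorem~\ref{thm:B} with a constant that depends on $\norm\sigma_{L^\infty}$. Under \eqref{H} it also contains existence of a critic and the formulas in statement 2 of Theorem~\ref{thm:A}. We take from \cite{MN} the passage through a Beckmann problem, which goes back to \cite{BCS,BP}, and the pointwise duality inequality behind \eqref{eq:gap} below. That paper also suggests treating the two-sided penalty by convexification. We do so with the oscillation technique of relaxation theory \cite{Dac}, adding a random phase to handle singular $\sigma$. Spaces such as $\cH$ are standard in the calculus of variations with respect to a measure \cite{BBS,Zhi}.

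In the GAN literature, \cite{PFL} compares the two penalties and considers penalties on difference quotients, and \cite{BDKPR} gives conditions under which penalized objectives are divergences. The discrepancy with $W_1$ is studied experimentally in \cite{MMG,SEKS}. We know of no earlier result that determines its order in $\lambda$.

Rates are well developed for regularized optimal transport. The main tools are block approximation \cite{CDPS,CPT} and quantization \cite{EN}, and they have a consequence for our problem. Moving mass on straight lines according to a coupling $\pi=h\,(\mu\otimes\nu)$ shows that
\[
\min\eqref{CP}\leq\int|x-y|\,d\pi+\frac{D^2}{2\lambda}\int h^2\,d(\mu\otimes\nu).
\]
Hence Theorem~\ref{thm:A} and the bound of Eckstein and Nutz for Lipschitz costs \cite[Theorem 3.3 and Example 3.4]{EN} give $\Delta_\lambda=O(\lambda^{-1/(d+1)})$. The exponent $\alpha_d$ is strictly larger in every dimension. The faster rates in \cite{CPT,EN} require a cost with bounded second derivatives, and the recent sharp asymptotics in \cite{CGN} and \cite{NZ} concern the quadratic cost and the entropic penalty, respectively. Our upper bound shares with block approximation the idea of exchanging targets between nearby transported pairs. It replaces the blocks by overlapping ellipsoids adapted to the cost $|x-y|$, and it exploits the small congestion cost of short segments.

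Vanishing regularization of the Beckmann problem with respect to Lebesgue measure is treated in \cite{LMM}. Statement 1 of Theorem~\ref{thm:C} follows from Theorem~\ref{thm:A} by a standard selection argument; compare \cite[Proposition A.1]{EN}. The use of displacement interpolation to bound transport densities, which enters statement 2, comes from \cite{San09}.

\section{Proof of the main theorems}\label{sec:proofs}
This section states the intermediate results and explains how they combine. Their proofs appear in the same order in Appendix~\ref{sec:appendix}.

\subsection{Properties of $\sigma$}\label{sec:sigma}
In \cite{MN} a Poincar\'e inequality for $\sigma$ is derived from pointwise bounds on its density, and this is where \eqref{H} is needed. Independence of $X$ and $Y$ gives such an inequality with no hypothesis. For a function $u$, let
\[
k_u(x,y)=\Big(\frac{|u(x)-u(y)|}{|x-y|}-1\Big)_+\quad(x\neq y),\qquad k_u(x,x)=0.
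\]

\begin{lemma}\label{lem:sigma}
Let $u\in C^1(\RR^d)$ and $c=\int u\,d\nu$. Then
\begin{gather}
\int(u-c)^2\,d(\mu+\nu+\sigma)\leq5D^2\norm{\nabla u}_\sigma^2,\label{eq:poincare}\\
\Phi_\lambda(u,\nabla u)\leq D\big(1+\norm{S(\nabla u)}_\sigma\big)-\frac\lambda2\norm{S(\nabla u)}_\sigma^2\leq D+\frac{D^2}{2\lambda},\label{eq:trivial}\\
\iint k_u^2\,d\mu\,d\nu\leq\norm{S(\nabla u)}_\sigma^2.\label{eq:quotient}
\end{gather}
\end{lemma}

The next lemma is not needed for the theorems. It shows that $\cH$ is a space of functions in the setting of \cite{MN}.

\begin{lemma}\label{lem:closable}
If $\mu$ and $\nu$ have densities, then $u$ determines $\xi$ for $(u,\xi)\in\cH$. Under \eqref{H}, this identifies $\cH$ with $H^1(\Omega,\sigma)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:A}}\label{sec:pfA}
The link between critics and traffic plans is the Beckmann problem
\begin{equation}
\inf_{v\in\cA}B_\lambda(v),\qquad B_\lambda(v):=\int\Big(|v|+\frac{|v|^2}{2\lambda}\Big)d\sigma.\tag{$BP_\lambda$}\label{BP}
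\end{equation}

\begin{proposition}\label{prop:dual}
Problem \eqref{GPt} has a solution, problem \eqref{BP} has a unique solution $v_\lambda$, and $\sup\eqref{GP}=\max\eqref{GPt}=B_\lambda(v_\lambda)$. For all $v\in\cA$ and $(u,\xi)\in\cH$,
\begin{equation}\label{eq:gap}
B_\lambda(v)-\Phi_\lambda(u,\xi)\geq\frac1{2\lambda}\norm{v+\lambda S(\xi)}_\sigma^2.
\end{equation}
\end{proposition}

Lemma~\ref{lem:sigma} provides a maximizer, and its Euler--Lagrange equation provides the flow.

\begin{proposition}\label{prop:CP}
Problem \eqref{CP} has a solution and its value is $B_\lambda(v_\lambda)$. Each solution $Q$ has $\ww_Q=v_\lambda\sigma$ and $i_Q=|v_\lambda|\sigma$.
\end{proposition}

\begin{proposition}\label{prop:two}
$\sup\eqref{GP2}=\sup\eqref{GP}$.
\end{proposition}

For Proposition~\ref{prop:two} we add small, fast oscillations to a critic on the set where its slope is below one.

\begin{proof}[Proof of Theorem~\ref{thm:A}]
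The three propositions give statement 1 and the first part of statement 2. Inequality \eqref{eq:gap} with $v=v_\lambda$ gives $v_\lambda=-\lambda S(\xi_0)$. Where $v_\lambda\neq0$, this says that $\xi_0$ has length $1+|v_\lambda|/\lambda$ and points along $-v_\lambda$. Statement 3 for \eqref{GP} is again \eqref{eq:gap}. The two-sided objective never exceeds the one-sided objective and has the same supremum, so an $\epsilon$-maximizer of \eqref{GP2} is an $\epsilon$-maximizer of \eqref{GP}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}\label{sec:pfB}
Translate the centre of $\Omega$ to the origin, and let $\mu',\nu'$ be the images of $\mu,\nu$ under $z\mapsto z/R$. The substitution $u(z)=Ru'(z/R)$ gives $\Delta_\lambda(\mu,\nu)=R\Delta_{\lambda/R}(\mu',\nu')$. In this subsection we therefore take $\Omega$ to be the unit ball and $\lambda\geq1$.

\subsubsection{The upper bound}
\begin{proposition}\label{prop:upper}
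Let $0<\delta\leq2$. Put $\kappa=1/4$ if $d=1$, $\kappa=\delta^{1/2}/2$ if $d=2$, and $\kappa=\delta^{d-2}$ if $d\geq3$. Then for all $\mu,\nu\in\cP(\Omega)$,
\[
\Delta_\lambda(\mu,\nu)\leq\delta+\frac{6^d}{\lambda\kappa}.
\]
\end{proposition}

To exceed $W_1$, a critic must violate the Lipschitz constraint on pairs $(x,y)$ drawn from an optimal coupling. The penalty sees only independent pairs. To relate the two, we attach to $(x,y)$ the ellipsoid of points that can be visited between $x$ and $y$ with a detour of at most $\delta$. Suppose that $(x,y)$ and $(x',y')$ both violate the constraint by more than $\delta$, and that their ellipsoids meet. Then one of the crossed pairs $(x,y')$, $(x',y)$ violates it too, and crossed pairs have law $\mu\otimes\nu$. Since all ellipsoids lie in a fixed ball, many of them must meet. One application of the Cauchy--Schwarz inequality quantifies this for all lengths $|x-y|$ at once, so no logarithm is lost in the borderline dimension $d=3$.

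\subsubsection{The lower bounds}
For finitely supported measures, $\sigma$ lives on finitely many segments, and only the slope of the critic along these segments matters.

\begin{lemma}\label{lem:graph}
Let $\mu$ and $\nu$ have disjoint finite supports. Let $\varphi$ be a function on the union of the segments $[x,y]$, $x\in\spt\mu$, $y\in\spt\nu$, that is affine on each of them. Then
\[
\sup\eqref{GP}\geq\int\varphi\,d(\mu-\nu)-\frac\lambda2\iint k_\varphi^2\,d\mu\,d\nu.
\]
\end{lemma}

In the plane the extremal examples consist of long parallel segments. Let $I=[-\frac12,\frac12]$, and for $m\in\cP(I)$ write $\Delta_\lambda[m]=\Delta_\lambda(m\otimes\delta_{1/2},\,m\otimes\delta_{-1/2})$.

\begin{lemma}\label{lem:plane}
Let $d=2$, and let $m\in\cP(I)$ have a density bounded by $M$. There are $m_\lambda\in\cP(I)$, converging to $m$ as $\lambda\to\infty$, such that $\Delta_\lambda[m_\lambda]\geq\frac1{15}(M\lambda)^{-2/3}$ for all $\lambda\geq1$.
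\end{lemma}

For $d\geq3$ we use short segments. Generic segments do not cross, so the values of $\varphi$ at the atoms can be prescribed freely.

\begin{lemma}\label{lem:space}
Let $d\geq3$. Statement 4 of Theorem~\ref{thm:B} holds. Moreover, for each non-empty open set $O\subset\cP(\Omega)^2$ there is $c_O>0$ such that $\sup_O\Delta_\lambda\geq c_O\lambda^{-1/(d-1)}$ for all $\lambda\geq1$.
\end{lemma}

Theorem~\ref{thm:B} now follows by optimizing $\delta$ and by using the lower semi-continuity of $\Delta_\lambda$. Semi-continuity transfers the discrete examples to smooth densities and, through Baire's theorem, to a fixed pair. The details are in Appendix~\ref{app:B}.

\subsection{Proof of Theorem~\ref{thm:C}}\label{sec:pfC}
By Proposition~\ref{prop:dual},
\begin{equation}\label{eq:selection}
\lambda\Delta_\lambda(\mu,\nu)=\min_{v\in\cA}\Big\{\lambda\Big(\int|v|\,d\sigma-W_1(\mu,\nu)\Big)+\frac12\norm v_\sigma^2\Big\},
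\end{equation}
and the term in parentheses is non-negative by (F2). Statement 1 follows by weak compactness. For statement 2 we bound the transport density by a multiple of $\dist(\cdot,\partial\Omega)$. For statement 3 we use a critic that is too steep only near the side of the cylinder joining the two supports, where $\sigma$ is very small. The details are in Appendix~\ref{app:C}.

\section{Discussion and Conclusion}\label{sec:discussion}
\subsection{Discussion}
Let $d\geq3$ and $0<\epsilon<1/15$. By Theorem~\ref{thm:B}, a bias of at most $\epsilon$ for all pairs in the unit ball is guaranteed when $\lambda\geq(33/\epsilon)^{d-1}$, and it requires $\lambda\geq(15\epsilon)^{-(d-1)}$. So in high dimension no moderate penalty makes the WGAN-GP value a uniformly accurate approximation of $W_1$. Statement 3 of Theorem~\ref{thm:C} shows that exponents of order $1/d$ also occur for fixed bounded densities.

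Statement 4 of Theorem~\ref{thm:B} bears on the question of sampling raised in \cite{MN}. The value of \eqref{GP} is zero when $\mu=\nu$, yet its value between two independent uniform samples stays bounded away from zero. For fixed $\lambda\geq R$ and $d\geq3$, the value is therefore not weakly continuous, and its plug-in estimator is not consistent.

These results concern unrestricted critics. A network of fixed size need not be able to represent the critics in our lower bounds or in Proposition~\ref{prop:two}. Also, the smooth densities in statement 2 of Theorem~\ref{thm:B} are not subject to a common bound. We do not determine the best exponent valid for every fixed pair of bounded densities. For $d\geq3$ our results place it between $1/(d-1)$ and $6/(d+4)$.

\subsection{Conclusion}
For any two compactly supported probability measures, both versions of WGAN-GP compute the same congested transport cost. This cost converges to $W_1$ as $\lambda\to\infty$, with worst-case error of exact order $\lambda^{-\alpha_d}$. The error is $O(\lambda^{-1})$ precisely when some optimal flow for $W_1$ has a density in $L^2(\sigma)$.

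\appendix
\section{Proofs}\label{sec:appendix}

\subsection{Proofs of results from Section~\ref{sec:sigma}}
\begin{proof}[Proof of Lemma~\ref{lem:sigma}]
Let $G=\int_0^1|\nabla u((1-t)X+tY)|\,dt$. By Jensen's inequality $\EE G^2\leq\norm{\nabla u}_\sigma^2$. Both $|u(X)-u(Y)|$ and $|u(Z)-u(X)|$ are at most $DG$. Since $u(Y)-c$ is centred and independent of $X$,
\[
\EE(u(X)-c)^2+\EE(u(Y)-c)^2=\EE(u(X)-u(Y))^2\leq D^2\norm{\nabla u}_\sigma^2.
\]
The triangle inequality then gives $\norm{u-c}_\sigma\leq2D\norm{\nabla u}_\sigma$, and \eqref{eq:poincare} follows. Next, $\int u\,d(\mu-\nu)\leq D\,\EE G\leq D\norm{\nabla u}_\sigma$ and $|\xi|\leq1+|S(\xi)|$, which gives \eqref{eq:trivial}. Finally,
\[
k_u(X,Y)\leq(G-1)_+\leq\int_0^1\big|S\big(\nabla u((1-t)X+tY)\big)\big|\,dt.
\]
Squaring, applying Jensen's inequality and taking expectations gives \eqref{eq:quotient}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closable}]
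Suppose that $u_n\in C^1(\RR^d)$, and that $u_n\to0$ and $\nabla u_n\to\xi$ in $L^2(\sigma)$. Write $z_t=(1-t)x+ty$. In $L^2(dt\otimes\mu\otimes\nu)$ we have $u_n(z_t)\to0$ and $\partial_t[u_n(z_t)]\to\xi(z_t)\cdot(y-x)$. Integrating by parts in $t$ against test functions, we find $\xi(Z)\cdot(Y-X)=0$ almost surely. For each $t$ the linear map $(x,y)\mapsto(z_t,y-x)$ is invertible, so $(Z,Y-X)$ has a density on $\RR^{2d}$. The set $\{(z,w)\mid\xi(z)\neq0,\ \xi(z)\cdot w=0\}$ is Lebesgue null. Hence $\xi(Z)=0$ almost surely, which proves the first claim.

By \eqref{eq:poincare}, $|c|\leq\norm u_\sigma+\sqrt5D\norm{\nabla u}_\sigma$. A second use of \eqref{eq:poincare} shows that the norms of $\cH$ and $H^1(\Omega,\sigma)$ are equivalent on $C^1(\RR^d)$. Under \eqref{H}, smooth functions are dense in $H^1(\Omega,\sigma)$ \cite[Section 5.3.1]{MN}, and the second claim follows.
\end{proof}

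\subsection{Proofs of results from Section~\ref{sec:pfA}}
\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The function $\frac12|S(\xi)|^2$ is half the squared distance to the unit ball. It is convex and $C^1$, and its gradient $S$ is $1$-Lipschitz. Thus $\Phi_\lambda$ is concave, continuous and G\^ateaux differentiable on the Hilbert space $\cH$. By continuity $\sup\eqref{GP}=\sup\eqref{GPt}$, and \eqref{eq:poincare} and \eqref{eq:trivial} extend to $\cH$.

Take a maximizing sequence $(u_n,\xi_n)$, and add constants so that $\int u_n\,d\nu=0$. By \eqref{eq:trivial}, $\norm{S(\xi_n)}_\sigma$ is bounded, and hence so is $\norm{\xi_n}_\sigma$. By \eqref{eq:poincare} the sequence is bounded in $\cH$. A continuous concave functional is weakly upper semi-continuous, so any weak limit point $(u_0,\xi_0)$ is a maximizer. Differentiating in the direction $(\phi,\nabla\phi)$, with $\phi\in C^1(\RR^d)$, gives
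\[
\int\phi\,d(\mu-\nu)=\lambda\int S(\xi_0)\cdot\nabla\phi\,d\sigma.
\]
Therefore $v_\lambda:=-\lambda S(\xi_0)$ belongs to $\cA$.

For $v\in\cA$ and $(u,\xi)\in\cH$ we have $\int u\,d(\mu-\nu)=-\int v\cdot\xi\,d\sigma$, by density. Completing the square,
\[
B_\lambda(v)-\Phi_\lambda(u,\xi)=\frac1{2\lambda}\norm{v+\lambda S(\xi)}_\sigma^2+\int\big(|v|+v\cdot(\xi-S(\xi))\big)\,d\sigma.
\]
Since $|\xi-S(\xi)|\leq1$, this proves \eqref{eq:gap}. For $v=v_\lambda$ and $\xi=\xi_0$ both terms on the right vanish, because $\xi_0-S(\xi_0)=-v_\lambda/|v_\lambda|$ wherever $v_\lambda\neq0$. So $B_\lambda(v_\lambda)=\Phi_\lambda(u_0,\xi_0)$. With $(u,\xi)=(u_0,\xi_0)$, inequality \eqref{eq:gap} now reads $B_\lambda(v)-B_\lambda(v_\lambda)\geq\norm{v-v_\lambda}_\sigma^2/(2\lambda)$. Thus $v_\lambda$ is the unique minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CP}]
The argument is that of \cite{BP,MN}. Let $Q$ be admissible, with $i_Q=\rho\sigma$. By (F1), $\ww_Q=v\sigma$ for some $v\in\cA$ with $|v|\leq\rho$. Hence
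\[
\int\Big(\rho+\frac{\rho^2}{2\lambda}\Big)d\sigma\geq B_\lambda(v)\geq B_\lambda(v_\lambda),
\]
with equality throughout only if $\rho=|v|$ and $v=v_\lambda$. The converse part of (F1) gives a traffic plan with $i_Q\leq|v_\lambda|\sigma$. It is admissible, and its cost is at most $B_\lambda(v_\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Clearly $\sup\eqref{GP2}\leq\sup\eqref{GP}$. For the converse, fix $u\in C^1(\RR^d)$ and $\eta\in(0,\frac12)$, and let $U$ be the open set $\{|\nabla u|<1\}$. Partition the open unit ball into finitely many Borel sets of diameter less than $\eta$, take their preimages under $\nabla u$, and use inner regularity of $\sigma$. This gives finitely many disjoint compact sets $K_j\subset U$ and vectors $p_j$ with
\[
\sigma\Big(U\setminus\bigcup_jK_j\Big)\leq\eta,\qquad|p_j|<1,\qquad|\nabla u-p_j|<\eta\ \text{ on }K_j.
\]
Choose $\chi_j\in C_c^\infty(U;[0,1])$ with disjoint supports, such that $\chi_j=1$ on $K_j$ and $|\nabla u-p_j|<\eta$ on $\spt\chi_j$.

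Let $a_j<0<b_j$ be the two solutions $s$ of $|p_j+se_1|=1$. Mollifying a periodic step function with mean zero and values $a_j,b_j$, and then integrating, we obtain a $1$-periodic $\psi_j\in C^1(\RR)$ such that $\psi_j'\in[a_j,b_j]$ everywhere and $\psi_j'\in\{a_j,b_j\}$ outside a set of measure at most $\eta$ in each period. For $\theta\in[0,1]$ set
\[
u_{n,\theta}(z)=u(z)+\frac1n\sum_j\chi_j(z)\psi_j(nz_1+\theta).
\]
For large $n$ and all $\theta$ we have $|u_{n,\theta}-u|\leq\eta$, and on $\spt\chi_j$ the gradient $\nabla u_{n,\theta}$ is within $2\eta$ of
\[
p_j+\chi_j(z)\psi_j'(nz_1+\theta)e_1.
\]
This vector has length at most one. It follows that $(|\nabla u_{n,\theta}|-1)^2\leq1$ on all of $U$. For a fixed $z\in K_j$ the vector has length exactly one, except for a set of $\theta$ of measure at most $\eta$. By Fubini's theorem,
\[
\int_0^1\!\!\int_U(|\nabla u_{n,\theta}|-1)^2\,d\sigma\,d\theta\leq\eta+\eta+4\eta^2\leq4\eta.
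\]
Fix $\theta$ for which the inner integral is at most $4\eta$. Outside $U$ we have $\nabla u_{n,\theta}=\nabla u$, and the two penalties coincide there. So the two-sided objective at $u_{n,\theta}$ is at least $\Phi_\lambda(u,\nabla u)-2\eta-2\lambda\eta$. Let $\eta\to0$ and take the supremum over $u$.
\end{proof}

\subsection{Proofs of results from Section~\ref{sec:pfB}}\label{app:B}
Recall that here $\Omega$ is the unit ball and $\lambda\geq1$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $u\in C^1(\RR^d)$ and an optimal coupling $\gamma$ for $W_1(\mu,\nu)$. For $p=(x,y)\in\Omega^2$ define
\[
L_p=|x-y|+\delta,\qquad a_p=\big(u(x)-u(y)-L_p\big)_+,\qquad E_p=\{z\in\RR^d\mid|x-z|+|z-y|\leq L_p\}.
\]
With $A=\int a_p\,d\gamma(p)$ and $P=\norm{S(\nabla u)}_\sigma^2$, we have
\begin{equation}\label{eq:excess}
\Phi_\lambda(u,\nabla u)-W_1(\mu,\nu)=\int\big(u(x)-u(y)-|x-y|\big)\,d\gamma-\frac\lambda2P\leq\delta+A-\frac\lambda2P.
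\end{equation}

\emph{Step 1: the size of the ellipsoids.} Let $\beta$ be the volume of the unit ball. We have $\delta\leq L_p\leq4$. If $z\in E_p$ then $2|z|\leq L_p+|x|+|y|\leq6$, so $E_p$ lies in the ball of radius $3$ about the origin. The ellipsoid $E_p$ has one semi-axis of length $L_p/2$, and $d-1$ semi-axes of length
\[
\tfrac12\sqrt{L_p^2-|x-y|^2}\geq\tfrac12\sqrt{\delta L_p}.
\]
The constant $\kappa$ is the minimum of $L^{(d-3)/2}\delta^{(d-1)/2}$ over $L\in[\delta,4]$. Hence the volume of $E_p$ satisfies
\begin{equation}\label{eq:volume}
|E_p|\geq2^{-d}\beta L_p^{(d+1)/2}\delta^{(d-1)/2}\geq2^{-d}\beta\kappa L_p^2.
\end{equation}

\emph{Step 2: exchanging targets.} We claim that if $p=(x,y)$, $p'=(x',y')$ and $E_p\cap E_{p'}\neq\emptyset$, then
\begin{equation}\label{eq:exchange}
\frac{a_pa_{p'}}{\max(L_p,L_{p'})^2}\leq k_u(x,y')^2+k_u(x',y)^2.
\end{equation}
We may assume that $a_p,a_{p'}>0$. For $z\in E_p\cap E_{p'}$,
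\[
|x-y'|+|x'-y|\leq|x-z|+|z-y'|+|x'-z|+|z-y|\leq L_p+L_{p'}.
\]
Writing $k=\max(k_u(x,y'),k_u(x',y))$, we obtain
\begin{align*}
a_p+a_{p'}&=\big(u(x)-u(y')\big)+\big(u(x')-u(y)\big)-(L_p+L_{p'})\\
&\leq(1+k)\big(|x-y'|+|x'-y|\big)-(L_p+L_{p'})\leq2k\max(L_p,L_{p'}).
\end{align*}
Since $4a_pa_{p'}\leq(a_p+a_{p'})^2$, this proves \eqref{eq:exchange}.

\emph{Step 3: counting overlaps.} Define
\[
F(z)=\int\frac{a_p}{|E_p|}\mathbf 1_{E_p}(z)\,d\gamma(p).
\]
Then $\int F\,dz=A$, and $F$ vanishes outside a set of volume $3^d\beta$. By the Cauchy--Schwarz inequality,
\[
A^2\leq3^d\beta\int F^2\,dz=3^d\beta\iint a_pa_{p'}\frac{|E_p\cap E_{p'}|}{|E_p|\,|E_{p'}|}\,d\gamma(p)\,d\gamma(p').
\]
The fraction vanishes when the ellipsoids are disjoint, and it is always at most $1/\max(|E_p|,|E_{p'}|)$. By \eqref{eq:volume} and \eqref{eq:exchange},
\[
A^2\leq\frac{6^d}\kappa\iint\big(k_u(x,y')^2+k_u(x',y)^2\big)\,d\gamma(p)\,d\gamma(p').
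\]
Under $\gamma\otimes\gamma$, each of $(x,y')$ and $(x',y)$ has law $\mu\otimes\nu$. So \eqref{eq:quotient} gives $A^2\leq2\cdot6^dP/\kappa$. Inserting this in \eqref{eq:excess},
\[
\Phi_\lambda(u,\nabla u)-W_1(\mu,\nu)\leq\delta+A-\frac{\lambda\kappa}{4\cdot6^d}A^2\leq\delta+\frac{6^d}{\lambda\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Subdivide the union of the segments into finitely many closed edges, any two of which are disjoint or meet only at a common endpoint. For an edge $e$, let $\varphi_e$ be the affine function on $\RR^d$ that agrees with $\varphi$ on $e$ and has gradient parallel to $e$. Let $K_e$ be the convex hull of $e$ and a small closed ball about its midpoint.

Take the balls so small that the following hold. If $e$ and $e'$ are disjoint, then so are $K_e$ and $K_{e'}$. If they share an endpoint $q$, then $K_e$ and $K_{e'}$ lie in closed cones with vertex $q$ that meet only at $q$. In the second case there is a constant $C$ with $|z-q|+|z'-q|\leq C|z-z'|$ for $z\in K_e$ and $z'\in K_{e'}$. It follows that the function equal to $\varphi_e$ on each $K_e$ is well defined and Lipschitz on $\bigcup_eK_e$. Extend it to a Lipschitz function on $\RR^d$, and let $u_n$ be its mollification at scale $1/n$.

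Then $u_n\to\varphi$ on the edges, and the gradients $\nabla u_n$ are uniformly bounded. A point $z\in e$ that is not an endpoint is interior to $K_e$, so $\nabla u_n(z)=\nabla\varphi_e$ for large $n$. Thus, for $x\in\spt\mu$, $y\in\spt\nu$ and all but finitely many $t$,
\[
|\nabla u_n((1-t)x+ty)|\to\frac{|\varphi(x)-\varphi(y)|}{|x-y|}.
\]
By dominated convergence, $\Phi_\lambda(u_n,\nabla u_n)$ tends to the claimed lower bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
Necessarily $M\geq1$, so $N=\lceil(M\lambda)^{1/3}\rceil$ satisfies $N\leq2(M\lambda)^{1/3}$. Let $t_j=j/N-1/2$ and $w_j=m([t_{j-1},t_j])$, and put $m_\lambda=\sum_{j=1}^Nw_j\delta_{t_j}$. Then $m_\lambda\to m$ as $\lambda\to\infty$, and $\sum_jw_j^2\leq M/N$.

The two measures in $\Delta_\lambda[m_\lambda]$ are carried by the points $x_j=(t_j,\frac12)$ and $y_j=(t_j,-\frac12)$, and their $W_1$ distance is $1$. Take $s=1/(3N^2)$ and $\varphi(z)=(1+s)z_2$. For $j\neq l$ we have $|x_j-y_l|^2\geq1+3s\geq(1+s)^2$, so $k_\varphi(x_j,y_l)=0$. Also $k_\varphi(x_j,y_j)=s$. By Lemma~\ref{lem:graph} and the inequality $M\lambda\leq N^3$,
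\[
\Delta_\lambda[m_\lambda]\geq s-\frac{\lambda Ms^2}{2N}\geq s-\frac{N^2s^2}2=\frac5{18N^2}\geq\frac5{72}(M\lambda)^{-2/3}\geq\frac1{15}(M\lambda)^{-2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:space}]
Say that a finite family of points is \emph{generic} if every subfamily of at most four points is affinely independent. If the atoms of two measures together form a generic family, then distinct segments between atoms meet at most at a common endpoint. Any values at the atoms then extend to a function $\varphi$ as in Lemma~\ref{lem:graph}. Since $d\geq3$, a generic family almost surely remains generic when we add independent random points that have densities.

Let $X_j,Y_j$ ($j\geq1$) be independent and uniform in a ball of radius $r\leq1$ contained in $\Omega$, with empirical measures $\mu_n,\nu_n$. Almost surely both converge weakly to the uniform measure on that ball, so $W_1(\mu_n,\nu_n)\to0$. Put
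\[
s=r(r/\lambda)^{1/(d-1)}\leq r,\qquad h(x,y)=\Big(\frac s{|x-y|}-1\Big)_+^2.
\]
In polar coordinates about $X_1$,
\[
\EE\,h(X_1,Y_1)\leq\frac d{r^d}\int_0^s(s-t)^2t^{d-3}\,dt=\frac2{(d-1)(d-2)}\Big(\frac sr\Big)^d\leq\Big(\frac sr\Big)^d=\frac s\lambda.
\]
After symmetrization, the average of $h(X_j,Y_l)$ over $j\neq l$ is a $U$-statistic of the pairs $(X_j,Y_j)$ with integrable kernel. It therefore converges almost surely to its mean \cite{Hoe}. The terms with $j=l$ contribute $O(1/n)$ to the average over all $j,l$, by the usual strong law. Hence, almost surely,
\begin{equation}\label{eq:slln}
\lim_{n\to\infty}\lambda\iint h\,d\mu_n\,d\nu_n\leq s.
\end{equation}
Take $r=1$, and apply Lemma~\ref{lem:graph} with $\varphi(X_j)=s$ and $\varphi(Y_j)=0$. This gives $\liminf_n\Delta_\lambda(\mu_n,\nu_n)\geq s/2$, which is statement 4 of Theorem~\ref{thm:B}.

Now let $O$ be open and non-empty. It contains a finitely supported pair $(\mu_*,\nu_*)$ whose atoms form a generic family $V$. Fix $\eta\in(0,1)$ so small that $((1-\eta)\mu_*+\eta\mu',(1-\eta)\nu_*+\eta\nu')\in O$ for all $\mu',\nu'\in\cP(\Omega)$. Let $u_*$ be a $1$-Lipschitz function with $\int u_*\,d(\mu_*-\nu_*)=W_1(\mu_*,\nu_*)$. Choose an interior point $z_0$ of $\Omega$ that lies on no segment $[a,b]$ with $a,b\in V$. Then
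\[
u_*(a)-|a-z_0|<u_*(b)+|b-z_0|\qquad\text{for all }a,b\in V.
\]
So there are $c\in\RR$ and $r>0$, independent of $\lambda$, such that the ball $B(z_0,r)$ lies in $\Omega$ and $|u_*(a)-c|\leq|a-z_0|-2r$ for all $a\in V$.

Sample $\mu_n,\nu_n$ in this ball, and put $\mu^n=(1-\eta)\mu_*+\eta\mu_n$ and $\nu^n=(1-\eta)\nu_*+\eta\nu_n$. Define $\varphi=u_*$ on $V$, $\varphi(X_j)=c+s$ and $\varphi(Y_j)=c$. For $a\in V$ and any sample point $z$,
\[
|\varphi(a)-\varphi(z)|\leq|a-z_0|-r\leq|a-z|.
\]
Thus $k_\varphi$ vanishes on every pair of atoms with at least one point in $V$. Moreover,
\begin{align*}
\int\varphi\,d(\mu^n-\nu^n)&=(1-\eta)W_1(\mu_*,\nu_*)+\eta s,\\
W_1(\mu^n,\nu^n)&\leq(1-\eta)W_1(\mu_*,\nu_*)+\eta W_1(\mu_n,\nu_n).
\end{align*}
By Lemma~\ref{lem:graph} and \eqref{eq:slln}, almost surely
\[
\sup_O\Delta_\lambda\geq\liminf_{n\to\infty}\Delta_\lambda(\mu^n,\nu^n)\geq\eta s-\frac{\eta^2s}2\geq\frac\eta2\,r^{d/(d-1)}\lambda^{-1/(d-1)}.\qedhere
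\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
\emph{Statement 1.} By (F2), $\norm{v_\lambda}_\sigma\geq\int|v_\lambda|\,d\sigma\geq W_1(\mu,\nu)$. So $B_\lambda(v_\lambda)\geq W_1+W_1^2/(2\lambda)$, which is the lower bound.

For the upper bound we apply Proposition~\ref{prop:upper}. If $d=1$, letting $\delta\to0$ gives $\Delta_\lambda\leq24/\lambda$. If $d=2$, the choice $\delta=(36/\lambda)^{2/3}$ gives $\Delta_\lambda\leq3\delta$. If $d\geq3$, the choice $\delta=(6^d/\lambda)^{1/(d-1)}$ gives $\Delta_\lambda\leq2\delta$. The proposition requires $\delta\leq2$, but the last two bounds also hold when $\delta>2$, because $\Delta_\lambda\leq4$ by \eqref{eq:trivial}. It remains to note that $3\cdot36^{2/3}<33$, and that $2\cdot6^{d/(d-1)}\leq2\cdot6^{3/2}<33$ for $d\geq3$.

\emph{Statement 4} is part of Lemma~\ref{lem:space}.

\emph{Statement 2.} For $d=1$, apply the lower bound in statement 1 to $\delta_0$ and $\delta_1$. For $d=2$, apply Lemma~\ref{lem:plane} with $M=1$. For $d\geq3$, use statement 4. For each fixed $u\in C^1(\RR^d)$, the quantity $\Phi_\lambda(u,\nabla u)-W_1(\mu,\nu)$ is weakly continuous in $(\mu,\nu)$, because $\sigma$ is. So $\Delta_\lambda$ is lower semi-continuous on $\cP(\Omega)^2$, and its supremum over any dense subset equals its full supremum. Pairs of smooth densities satisfying \eqref{H} are dense.

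\emph{Statement 3.} For $d=1$ any pair $\mu\neq\nu$ will do, by statement 1. For $d\geq3$, let $\mathcal X=\cP(\Omega)^2$. For $d=2$, let $\mathcal X=\{(m\otimes\delta_{1/2},m\otimes\delta_{-1/2})\mid m\in\cP(I)\}$, and note that bounded densities are dense in $\cP(I)$. In both cases $\mathcal X$ is a compact metric space. By Lemmas~\ref{lem:plane} and~\ref{lem:space}, every non-empty relatively open $O\subset\mathcal X$ satisfies $\liminf_{\lambda\to\infty}\lambda^{\alpha_d}\sup_O\Delta_\lambda>0$. Therefore the sets
\[
\mathcal X_j=\{(\mu,\nu)\in\mathcal X\mid\Delta_\lambda(\mu,\nu)\leq j\tau(\lambda)\text{ for all }\lambda\geq j\},\qquad j=1,2,\dots,
\]
have empty interior. They are closed by lower semi-continuity. By Baire's theorem some pair lies in none of them, and this pair has the required property.
\end{proof}

\subsection{Proofs of results from Section~\ref{sec:pfC}}\label{app:C}
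\begin{proof}[Proof of statement 1 of Theorem~\ref{thm:C}]
By \eqref{eq:selection}, $\lambda\Delta_\lambda$ is non-decreasing and at most $K=K(\mu,\nu)$. Call its limit $K'$. If $K'=\infty$ there is nothing more to prove. Otherwise \eqref{eq:selection} gives
\[
\tfrac12\norm{v_\lambda}_\sigma^2\leq K',\qquad\int|v_\lambda|\,d\sigma\leq W_1(\mu,\nu)+K'/\lambda.
\]
Every sequence $\lambda_n\to\infty$ thus has a subsequence along which $v_{\lambda_n}$ converges weakly in $L^2(\sigma;\RR^d)$ to some $v$. The set $\cA$ is weakly closed and both norms are weakly lower semi-continuous. Hence $v\in\cA_0$ and $K\leq\frac12\norm v_\sigma^2\leq K'\leq K$. So $K'=K$, and $v$ is the unique element of least norm of the closed convex set $\cA_0$. Since $\norm{v_\lambda}_\sigma\leq\norm v_\sigma$, the convergence is strong. As the limit does not depend on the sequence, $v_\lambda\to v$.
\end{proof}

\begin{proof}[Proof of statement 2 of Theorem~\ref{thm:C}]
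Let $f,g\leq M$, write $b(z)=\dist(z,\partial\Omega)$, and choose $b_0>0$ with $b\geq b_0$ on $\spt\nu$. Under \eqref{H}, the density of $\sigma$ satisfies $\sigma(z)\geq c\,b(z)$ for some $c>0$ \cite[Section 5.1]{MN}.

Let $\gamma$ be a weak limit point, as $p\downarrow1$, of optimal couplings for the costs $|x-y|^p$. These costs converge uniformly on $\Omega^2$, so $\gamma$ is optimal for $W_1$. Let $\mu_t$ be the law of $(1-t)x+ty$ under $\gamma$. The bound in (F3) passes to weak limits, so $\mu_t$ has a density bounded by $M$. Since $\Omega$ is convex, $b$ is concave on $\Omega$, and hence $\mu_t$ is concentrated on $\{b\geq tb_0\}$.

Let $Q$ be the traffic plan that moves mass according to $\gamma$ along straight lines at constant speed. Then $i_Q(\Omega)=W_1(\mu,\nu)$, and
\[
i_Q\leq D\int_0^1\mu_t\,dt\leq\frac{DM}{b_0}\,b(z)\,dz\leq\frac{DM}{cb_0}\,\sigma.
\]
By (F1) and (F2), $\ww_Q$ is the unique flow of minimal mass, and $i=|\ww_Q|=i_Q$. So $\cA_0$ consists of the single bounded field $d\ww_Q/d\sigma$, whose length is $i/\sigma$. Statement 1 now gives the expansion.
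\end{proof}

\begin{proof}[Proof of statement 3 of Theorem~\ref{thm:C}]
Write $z=(z',z_d)$. Below, $c$ and $C$ denote positive constants that depend only on $d$. The two measures differ by a translation of length $3$, so $W_1(\mu,\nu)=3$, and $\sigma$ is carried by $B'\times[-2,2]$. Fix an odd function $\Psi\in C^1(\RR)$ with $\Psi(t)=3-t$ for $t\geq\frac12$. For $0<h<\frac12$ define
\[
q(z')=(|z'|-1+h)_+,\qquad u(z)=z_d+\tfrac1{36}\Psi(z_d)q(z')^2.
\]
Then $u\in C^1(\RR^d)$, and
\[
\int u\,d(\mu-\nu)=3+\tfrac1{12}\EE\,q(X')^2\geq3+ch^3,\qquad
|\nabla u|^2=\Big(1+\frac{\Psi'q^2}{36}\Big)^2+\frac{\Psi^2q^2}{324}.
\]
On $B'$ we have $q\leq h$. If $\frac12\leq|z_d|\leq2$, then $\Psi'=-1$ and $|\Psi|\leq3$, so $|\nabla u|^2\leq1-q^2/36+q^2/36=1$. If $|z_d|<\frac12$, then $|\nabla u|^2\leq1+Cq^2$. Consequently
\[
\norm{S(\nabla u)}_\sigma^2\leq Ch^4\sigma(\Sigma),\qquad\Sigma=\{z\mid|z_d|<\tfrac12,\ |z'|>1-h\}.
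\]

Suppose that $Z\in\Sigma$. The condition on $Z_d$ forces $\frac18\leq T\leq\frac78$. The condition on $Z'$ gives
\[
(1-T)(1-|X'|^2)+T(1-|Y'|^2)+T(1-T)|X'-Y'|^2=1-|Z'|^2<2h.
\]
So $X'$ and $Y'$ both lie within $16h$ of the unit sphere of $\RR^{d-1}$, and $|X'-Y'|\leq C\sqrt h$. The constraint on $X'$ has probability at most $Ch$. Given $X'$, the constraints on $Y'$ have probability at most $Ch\cdot h^{(d-2)/2}$. Thus $\sigma(\Sigma)\leq Ch^{(d+2)/2}$, and
\[
\Delta_\lambda(\mu,\nu)\geq h^3\big(c-C\lambda h^{(d+4)/2}\big).
\]
Taking $h=c'\lambda^{-2/(d+4)}$, with $c'>0$ small enough in terms of $d$, completes the proof.
\end{proof}

\end{document}
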